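# On the nonexistence of near-optimal low-rank solutions for the $\ell_2^2$ relaxation of Sparsest Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

The Goemans–Linial relaxation of Sparsest Cut optimizes over $\ell_2^2$ metrics, that is, over sets of vectors whose squared distances obey the triangle inequality. Solutions of dimension one are cuts, and by a theorem of Goemans a solution of dimension $d$ can be rounded to a cut at a loss of $O(\sqrt d)$. This has motivated a search for dimension reduction in $\ell_2^2$. All that the application requires is that the relaxation always have a nearly optimal solution of small dimension.

We show that even this fails. For every large $n$ there is a weighted graph on $n$ vertices, with uniform demands, on which every feasible solution of dimension $d$ is worse than the optimum by a factor of at least $\sqrt{\log n}/((\log\log n)^{O(1)}\log 2d)$. In the worst case, polylogarithmic dimension is therefore no better than dimension one, up to powers of $\log\log n$, and a constant factor can require dimension $\exp((\log n)^{1/2-o(1)})$. On the other hand, for fixed $0<\gamma\le1$, dimension $n^\gamma$ always suffices for a factor $O(1/\gamma)$. The lower bound comes from an $n$-point $\ell_2^2$ metric that needs average distortion $\sqrt{\log n}/(\kappa(\log\log n)^{O(1)})$ in every $\ell_1$-sum of Banach spaces whose $K$-convexity constants are at most $\kappa$.

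## 1 Introduction

Relaxations of cut problems produce finite metric spaces, and rounding them amounts to embedding these spaces into $\ell_1$ [13]. For semidefinite relaxations the spaces come with a dimension. We ask how much is lost by keeping this dimension small.

We begin with some terminology. A function $\rho(x,y)=|v_x-v_y|^2$ on an $n$-point set, with $v_x\in\mathbb R^d$, is an *$\ell_2^2$ metric* if it satisfies the triangle inequality. We allow distinct points at distance zero. The least possible $d$ is the *dimension*, or *rank*, of $\rho$. We write $\operatorname{avg}\rho=n^{-2}\sum_{x,y}\rho(x,y)$. The *average distortion* of a map that expands no distance is the factor by which it decreases the average distance [22]. Logarithms are to base two.

**Definition 1** *For nonnegative weights $w$ on the pairs of an $n$-point set, $\mathrm{SDP}_d(w)$ is the minimum of*
$$\frac{\sum_{\{x,y\}}w_{xy}\,\rho(x,y)}{\operatorname{avg}\rho}$$
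*over nonzero $\ell_2^2$ metrics $\rho$ of dimension at most $d$. The minimum without a restriction on the dimension is $\mathrm{SDP}(w)$.*

Three distinct collinear vectors violate the triangle inequality. Hence $\mathrm{SDP}_1$ is the uniform Sparsest Cut problem, and $\mathrm{SDP}$ is its Goemans–Linial relaxation. Arora, Rao and Vazirani [1] proved that their ratio is $O(\sqrt{\log n})$. The best lower bound was for a long time $\exp(\Omega(\sqrt{\log\log n}))$ [11], and a recent preprint of OpenAI [18] raises it to $\Omega(\sqrt{\log n}/(\log\log n)^3)$. For general demands the ratio was shown to be unbounded in [12] and is now known to be $\Theta(\sqrt{\log n})$ [17, 7].

Dimension enters through the following result, whose proof appears in [14] and, in this generality, in [8].

**Theorem 1 (Goemans)** *An $\ell_2^2$ metric of dimension $d$ embeds into $\ell_2$, and hence into $\ell_1$, with distortion $O(\sqrt d)$.*

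An analogue of the Johnson–Lindenstrauss lemma [10] for $\ell_2^2$ would thus give a geometric explanation of the bound in [1]. Magen and Moharrami [14] showed that there is no such lemma for worst-case distortion. They asked whether one holds for average distortion, a possibility also noted in [8]. See [16] for related questions about normed spaces.

The application needs still less. It is enough that $\mathrm{SDP}_d(w)=O(\mathrm{SDP}(w))$ for $d=O(\log n)$. By duality, this asks for an embedding with constant average distortion into a *sum* of arbitrarily many $d$-dimensional $\ell_2^2$ metrics. Every $\ell_1$ metric is such a sum with $d=1$. Neither the line metrics of [14] nor the examples of Brinkman and Charikar [5] can therefore be an obstacle, and any counterexample must contain an integrality gap.

Our main result rules out this weak form of dimension reduction.

**Theorem 2** *There is a constant $C$ such that for every sufficiently large $n$ there are weights $w$ on $n$ points with $\mathrm{SDP}(w)>0$ and*
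$$\mathrm{SDP}_d(w)\ \ge\ \frac{\sqrt{\log n}}{(\log\log n)^C\,\log 2d}\cdot\mathrm{SDP}(w)\qquad\text{for all } d\ge1 .$$

Together with [1], this shows that the worst ratio $\mathrm{SDP}_d/\mathrm{SDP}$ is $(\log n)^{1/2-o(1)}$ throughout the range $1\le d\le\exp((\log n)^{o(1)})$. The case $d=1$ is the theorem of [18], with a larger power of $\log\log n$.

We derive Theorem 2 from a statement about normed spaces. For a function $h$ from $\{\pm1\}^m$ to a Banach space $Y\neq\{0\}$, let $\operatorname{Rad}h(u)=\sum_i u_i\,\mathbb E_{u'}[u_i'h(u')]$ be its linear part. The *$K$-convexity constant* $K(Y)\ge1$ is the supremum over $m$ of the norm of $\operatorname{Rad}$ on $L_2(\{\pm1\}^m;Y)$. Pisier proved that $K(Y)=O(\log 2d)$ when $\dim Y=d$ [19], and that $K(Y)$ is finite whenever $Y$ has nontrivial type [20].

**Theorem 3** *There is a constant $C$ such that for every sufficiently large $n$ there is an $n$-point $\ell_2^2$ metric space $(X,\rho)$, with positive distances between distinct points, that has the following property. If $f_l:X\to Y_l$ are finitely many maps into Banach spaces and $\sum_l\|f_l(x)-f_l(y)\|\le\rho(x,y)$ for all $x,y$, then*
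$$\sum_l\frac{\operatorname{avg}\|f_l(x)-f_l(y)\|}{K(Y_l)}\ \le\ \frac{(\log\log n)^C}{\sqrt{\log n}}\cdot\operatorname{avg}\rho .$$

An $\ell_2^2$ metric of dimension $d$ is isometric to a subset of a $d$-dimensional normed space (see the end of Section 3). So already for a single map, Theorem 3 gives a negative answer to the question of [14]. In the other direction, we prove in Appendix B that a small power of $n$ dimensions is enough.

**Theorem 4** *For all sufficiently large $n$, all weights $w$ on $n$ points and all $d\ge\log^2n$, we have $\mathrm{SDP}_d(w)\le O(1+\log n/\log d)\cdot\mathrm{SDP}(w)$.*

The architecture of our example is taken from [18]: many $\ell_1$ charts over one Euclidean space, a correction of the Euclidean kernel in each chart, a repair of the triangle inequality by exponential kernels, and the use of copies to make the demands uniform. The new ingredients are a hierarchy of scales at which the local dimension decreases, and the use of $K$-convexity in place of an argument about scalar functions.

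## 2 The construction

The example of [18] cannot itself serve our purpose. Suppose that the nonzero distances of an $\ell_2^2$ metric lie in $[1,\Delta]$, and add $1$ to each of them. Every proper triangle then has slack $1$, and it survives a random projection to $O(\Delta^2\log n)$ dimensions. In [18], $\Delta$ is polylogarithmic. We need much smaller distances, and we must get them without many more points.

Our space consists of $2^m$ charts. Each is a thin neighbourhood of a copy of $\mathbb R^m$ inside an $\ell_1$ space, and at large scales distances are Euclidean. Along a coordinate of a chart, the projection to $\mathbb R^m$ moves $\sqrt m$ times faster than the $\ell_1$ length. We compensate for this with a polynomial of degree about $\sqrt m$, which is affordable only at scales of about $\exp(-\sqrt m)$. A net in $\mathbb R^m$ this fine has about $\exp(m^{3/2})$ points, which is too many. We therefore leave $\mathbb R^m$ in stages. Later stages have higher degree and finer scale, but they take place in subspaces of lower dimension.

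Throughout, $m$ is a large power of two, implicit constants are absolute, and $|\cdot|$ denotes a Hilbert norm. Multiplication by a sign vector is coordinatewise. One stage is described by the following lemma, proved in Appendix A.

**Lemma 1** *Let $R\ge2$ be a power of two. There is a multiset $S$ of $O(R^7)$ vectors in $\{\pm1\}^R$, with $\mathbb E_{v\in S}\,v_av_b=0$ for $a\ne b$, that has the following property. For every Euclidean space $H$ there are polynomial maps $\varphi_v:H^R\to H$, $v\in S$, of degree at most $6\sqrt R$, such that $\varphi_v(0)=0$,*
$$\mathbb E_{v\in S}\,v_a\varphi_v(\eta)=\eta_a\ \text{ for all }\eta\text{ and }a,\qquad |\varphi_v(\eta)|\le3\ \text{ whenever }|\eta|\le1 .$$

**A tree of subspaces.** Put $M_0=1$. As long as $M_{j-1}<m$, let $R_j$ be the largest power of two not exceeding $\min(2M_{j-1}^{1/7},\,m/M_{j-1})$, and put $M_j=R_jM_{j-1}$. This ends with $M_L=m$ after $L=O(\log\log m)$ steps. Let $S_j$ be the multiset of Lemma 1 for $R_j$, and set
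$$m_j=m/M_j,\qquad q_j=6^j\lceil\sqrt{M_j}\,\rceil,\qquad N=|S_1|\cdots|S_L| .$$
The bound $R_j\le2M_{j-1}^{1/7}$ and the size of $L$ give
$$|S_j|\,m_j=O(m),\qquad m_{j-1}q_j\le3\cdot6^Lm,\qquad q_L\le m,\qquad N\le m^8. \tag{1}$$

Consider the tree whose nodes at depth $j$ are the elements of $S_1\times\dots\times S_j$. Let $V$ be the space of real functions on its $N$ leaves. The inner product on $V$ and the norms $\|\cdot\|_1\le\|\cdot\|_2\le\sqrt N\|\cdot\|_1$ refer to the uniform probability measure.

For a node $\nu$ at depth $j$ we define vectors $e_{\nu,i}\in V$, $i\in[m_j]$. For a leaf $\omega$, the vector $e_{\omega,1}=e_\omega$ is its indicator. For $\nu$ at depth $j-1$, identify $[m_{j-1}]$ with $[R_j]\times[m_j]$ and put
$$e_{\nu,(a,i)}=\sum_{v\in S_j}v_a\,e_{\nu v,i}. \tag{2}$$
Thus $e_{\nu,i}$ equals $\pm1$ on the leaves below $\nu$ and vanishes elsewhere. By induction, the vectors at depth $j$ are orthogonal. Let $V_j$ be their span and $\Pi_j$ the orthogonal projection onto it, so that $V_0\subset\dots\subset V_L=V$. Writing $\emptyset$ for the root, the map $\iota(\theta)=\sum_i\theta_ie_{\emptyset,i}$ is an isometry from $\mathbb R^m$ onto $(V_0,\|\cdot\|_2)$. Each leaf $\omega$ determines a sign vector $u_\omega\in\{\pm1\}^m$ by $u_\omega(i)=e_{\emptyset,i}(\omega)$.

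**Lemma 2** *Let $\Lambda=2\cdot3^L$. There is a polynomial map $A:\mathbb R^m\to V$ such that $A(0)=0$, $\Pi_0A=\iota$, the degree of $\Pi_jA$ is at most $q_j$, and $\|A(\xi)\|_\infty\le\Lambda$ whenever $|\xi|\le2$.*

**Proof:** Put $c_j=2\cdot3^j$. For nodes $\nu$ at depth $j$ we define $A_\nu(\xi)\in\mathbb R^{m_j}$ recursively. Start with $A_\emptyset(\xi)=\xi$. For $\nu$ at depth $j-1$, apply Lemma 1 with $H=\mathbb R^{m_j}$ and let $A_{\nu v}=c_{j-1}\varphi_v(A_\nu/c_{j-1})$. At depth $j$ these maps have degree at most $q_j$, and they are bounded by $c_j$ for $|\xi|\le2$.

Let $A^{(j)}=\sum_{\nu,i}A_{\nu,i}\,e_{\nu,i}$, where $\nu$ ranges over depth $j$. By (2), the coefficient of $e_{\nu,(a,i)}$ in $\Pi_{j-1}A^{(j)}$ is $\mathbb E_v\,v_aA_{\nu v,i}=A_{\nu,(a,i)}$. Hence $\Pi_{j-1}A^{(j)}=A^{(j-1)}$, and we take $A=A^{(L)}$. □

Every point of the unit ball is the centre of a cube of half-side $m^{-1/2}$ inside the ball of radius $2$. Markov's inequality for polynomials, applied repeatedly on this cube, gives for every multi-index $\alpha$
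$$|\partial^\alpha\langle A(\xi),y\rangle|\le\Lambda m^{3|\alpha|}\|y\|_1\qquad(|\xi|\le1,\ y\in V). \tag{3}$$

**The charts.** Let $\delta_j=m^{-C_1q_j}$, where $C_1$ is a sufficiently large absolute integer constant, and consider the convex set
$$T=\{x\in V:\ \|\Pi_0x\|_2\le m^4,\ \ \|x-\Pi_{j-1}x\|_2\le\delta_j\ \text{ for }1\le j\le L\}.$$
Take disjoint copies of $T$, called *charts*, one for each $\varepsilon\in\{\pm1\}^m$. The *position* of a point $x$ in chart $\varepsilon$ is $\theta_x=\varepsilon\,\iota^{-1}(\Pi_0x)\in\mathbb R^m$. Put $r(x,y)=\|x-y\|_1$ if $x$ and $y$ lie in the same chart, and $r(x,y)=\infty$ otherwise. We have $\|\Pi_0h\|_2\le\sqrt m\|h\|_1$ for all $h\in V$, and so $|\theta_x-\theta_y|\le\sqrt m\,r(x,y)$.

Let $k(\theta)=\sqrt{1+|\theta|^2}-1$, and note that $|\nabla k|<1$. For $x$ in chart $\varepsilon$ and $z$ in any chart, define
$$\chi(x,z)=\big\langle A(\varepsilon\nabla k(\theta_x-\theta_z)),\ x-\Pi_0x\big\rangle,$$
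$$G(x,z)=k(\theta_x-\theta_z)+\chi(x,z)+\chi(z,x).$$
Both functions vanish when $x=z$. The correction $\chi$ is tiny, but it makes $G$ Lipschitz with a constant much smaller than $\sqrt m$.

**Lemma 3** *There is an absolute constant $C_2$ such that*

1. *$\big|G(x,z)-|\theta_x-\theta_z|\big|\le2$ for all $x,z$;*
2. *$|G(x,z)-G(y,z)|\le2\Lambda\,r(x,y)$ for all $x,y,z$;*
3. *$|G(x,z)-G(y,z)-G(x,y)|\le m^{C_2}\,r(x,y)\,r(y,z)$ for $x,y,z$ in one chart.*

**Proof:** The first claim holds because $|\chi|\le\Lambda\delta_1\le1/2$.

For the second, differentiate $G(x,z)$ with respect to $x$ in a direction $h$, and put $\xi=\nabla k(\theta_x-\theta_z)$. The term $k$ contributes $\langle\iota(\varepsilon\xi),\Pi_0h\rangle=\langle A(\varepsilon\xi),\Pi_0h\rangle$. The factor $x-\Pi_0x$ in $\chi(x,z)$ contributes $\langle A(\varepsilon\xi),h-\Pi_0h\rangle$. Their sum is $\langle A(\varepsilon\xi),h\rangle$, which has absolute value at most $\Lambda\|h\|_1$. The remaining terms come from differentiating the argument of $A$ in $\chi(x,z)$ and $\chi(z,x)$. By (3) they total at most $m^{O(1)}\delta_1\|h\|_1\le\|h\|_1$. Now integrate along a segment in $T$.

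The expression in the third claim is the mixed difference $G(x,z)-G(y,z)-G(x,y)+G(y,y)$. The first two derivatives of $\nabla k$ are bounded. By (3), the second derivatives of $G$ on $T\times T$ are therefore at most $m^{O(1)}$ with respect to $\|\cdot\|_1$. □

Next we write the correction as an inner product. This is where the degrees $q_j$ dictate the widths $\delta_j$.

**Lemma 4** *There are maps $P_j,Q_j$, $1\le j\le L$, from the union of the charts to Hilbert spaces such that $\chi(x,z)=\sum_j\langle P_j(x),Q_j(z)\rangle$ and*
$$|P_j(x)-P_j(y)|\le\delta_j^{-1/2}\min(r(x,y),\delta_j),\qquad|Q_j(x)-Q_j(y)|\le\min(r(x,y),1).$$

**Proof:** Call a function of $\theta,\theta'$ in the ball of radius $m^4$ *$b$-split* if it equals $\langle p(\theta),p'(\theta')\rangle$ for Hilbert-valued maps $p,p'$ that are bounded by $b$ and are $b$-Lipschitz. By tensoring, a product of $t$ such functions is $tb^t$-split.

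The function $\theta_i-\theta_i'=\langle(\theta_i,-1),(1,\theta_i')\rangle$ is $2m^4$-split. The kernel $(1+|\theta-\theta'|^2)^{-1/2}$ is a mixture of Gaussians, so it is the Gram kernel of unit vectors. It is $1$-split, since $2-2(1+t^2)^{-1/2}\le t^2$. The coordinates of $\xi=\nabla k(\theta-\theta')$ are products of these two kinds of functions. Hence each monomial $\xi^\alpha$ with $1\le|\alpha|\le q_j$ is $m^{O(q_j)}$-split, say by $p_\alpha$ and $p'_\alpha$.

Put $x^{(j)}=(\Pi_j-\Pi_{j-1})x$. Then $x-\Pi_0x=\sum_jx^{(j)}$ and $\|x^{(j)}\|_2\le\delta_j$. By Lemma 2 and (3),
$$\langle A(\varepsilon\xi),x^{(j)}\rangle=\sum_{1\le|\alpha|\le q_j}c_\alpha(x)\,\xi^\alpha,$$
where $c_\alpha$ is linear on each chart and $|c_\alpha(x)|\le m^{O(q_j)}\|x^{(j)}\|_2$. There are at most $(m+1)^{q_j}$ terms.

Let $P(x)=\bigoplus_\alpha c_\alpha(x)p_\alpha(\theta_x)$ and $Q(x)=\bigoplus_\alpha p'_\alpha(\theta_x)$. There is $b_j=m^{O(q_j)}$, independent of $C_1$, such that $|P|\le b_j\delta_j$, $|Q|\le b_j$, and both maps are $b_j$-Lipschitz with respect to $r$. Take $P_j=2b_jP$ and $Q_j=Q/(2b_j)$. The claim follows once $C_1$ is so large that $4b_j^2\le\delta_j^{-1/2}$. □

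**Lemma 5** *There is a metric $\rho$ on the union of the charts, with positive distances between distinct points, that is an $\ell_2^2$ metric on every finite subset and satisfies*
$$\rho(x,y)\le\lambda\,r(x,y),\qquad\big|\rho(x,y)-|\theta_x-\theta_y|\big|\le\lambda, \tag{4}$$
*where $\lambda=O(\Lambda\log m)=(\log m)^{O(1)}$.*

**Proof:** Write $\Delta P=P(x)-P(z)$. Since $\chi$ vanishes on the diagonal,
$$\rho_0(x,z):=k(\theta_x-\theta_z)+\tfrac12\sum_j|\Delta P_j-\Delta Q_j|^2=G(x,z)+\tfrac12\sum_j\big(|\Delta P_j|^2+|\Delta Q_j|^2\big).$$
Let $\psi_\tau=\tau(1-e^{-r/\tau})$, let $\mathcal D$ be the set of powers of two in $[m^{-C_2},1]$, and put
$$\rho=\rho_0+32\Lambda\sum_{\tau\in\mathcal D}\psi_\tau+4\sum_{j=1}^L(\psi_{\delta_j}+\psi_1).$$

The function $k(\theta)$ is a positive mixture of the functions $1-e^{-t|\theta|^2}$. The kernel $e^{-r/\tau}$ is block diagonal with positive semidefinite blocks. So $\rho_0$, the $\psi_\tau$ and $\rho$ are squared Hilbert distances [23]. The term $\psi_1$ separates distinct points. Each of $|\Delta P_j|^2$, $|\Delta Q_j|^2$ and the $\psi_\tau$ used above is at most $\min(r,1)$, so (4) follows from Lemma 3.

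It remains to check the triangle inequality. Fix distinct $x,y,z$, and put $a=r(x,y)$ and $b=r(y,z)$. By symmetry assume $a\le b$. The *defect* of a function $H$ is $H(x,z)-H(x,y)-H(y,z)$. Put $s_\tau=\min(a,\tau)\min(b,\tau)/\tau$. Since $r(x,z)\le a+b$, the defect of $\psi_\tau$ is at most
$$-\tau(1-e^{-a/\tau})(1-e^{-b/\tau})\le-s_\tau/4 .$$
The defect of $\frac12|\Delta P_j|^2$ is $\langle P_j(x)-P_j(y),P_j(y)-P_j(z)\rangle\le s_{\delta_j}$. Likewise the defect of $\frac12|\Delta Q_j|^2$ is at most $s_1$. So it suffices to bound the defect of $G$ by $8\Lambda s_\tau$ for some $\tau\in\mathcal D$.

If $a\ge1$, this defect is at most $6=6s_1$ by the first part of Lemma 3. If $a<1$, the other two parts bound it by $4\Lambda a\min(1,m^{C_2}b)$. Let $\tau$ be the least power of two with $\tau\ge\max(a,m^{-C_2})$. Then $s_\tau=a\min(1,b/\tau)\ge\frac a2\min(1,m^{C_2}b)$, as required. □

**The finite set.** Put $B=m^3$, $\beta=m^{11}$, $\sigma_0=m^2$, and $\sigma_j=\delta_j/\beta^2$ for $j\ge1$. For $C_1\ge22$ we have $\sigma_j\le\sigma_{j-1}/\beta^2$.

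For a node $\nu$ let $U_\nu=\sum_it_ie_{\nu,i}$, with the $t_i$ independent and uniform in $[-1,1]$. Then $\|U_\nu\|_\infty\le m$. For $\nu$ at depth $j-1$, use independent copies of these vectors to form
$$Z_\nu=\sigma_{j-1}U_\nu+\beta\sigma_j\sum_{v\in S_j}U_{\nu v}.$$
Obtain $\zeta_\nu$ by rounding each of the $m_{j-1}+|S_j|m_j$ coefficients in this expression toward zero, to a multiple of $\sigma_j/\beta$. Vectors belonging to different children have disjoint supports, so
$$\|Z_\nu-\zeta_\nu\|_\infty\le2m\sigma_j/\beta. \tag{5}$$
For a leaf $\omega$, let $W_\omega$ be the sum of independent $\zeta_\nu$ over its $L$ proper ancestors $\nu$.

Let $X_0$ consist, in each chart $\varepsilon$, of the points
$$\iota(\varepsilon p)\qquad\text{and}\qquad\iota(\varepsilon p)+y\pm\sigma_Le_\omega,$$
where $p\in\{-2B,\dots,2B\}^m$, $\omega$ is a leaf, and $y$ is a possible value of $W_\omega$.

These points do lie in $T$. Each is the sum of a vector in $V_0$ of $2$-norm at most $3B\sqrt m$ and, for every $j\ge1$, a vector in $V_j$ of supremum norm at most $2m\beta\sigma_j=2m\delta_j/\beta$.

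By (1), the number of values of $\zeta_\nu$ is at most
$$(3\beta\sigma_{j-1}/\sigma_j)^{m_{j-1}}\,(3\beta^2)^{|S_j|m_j}=m^{O(6^Lm)}.$$
Multiplying along a path in the tree, and then by the number of choices of $\varepsilon$, $p$, $\omega$ and the sign, we get an absolute constant $C_3$ with
$$\log|X_0|\le m(\log m)^{C_3}. \tag{6}$$

## 3 The lower bound

We first show that, in each chart, the large-scale derivatives of a Lipschitz function are determined by its increments along the shortest steps. Smoothing at widely separated scales is used in a similar way in Bourgain's discretization theorem [4]. The point here is that only the few points of $X_0$ are needed.

For a function $g$ on $V$, let
$$D^\sigma_{\nu,i}\,g(x)=\frac1{2\sigma}\,\mathbb E\big[g(x+\sigma U'+\sigma e_{\nu,i})-g(x+\sigma U'-\sigma e_{\nu,i})\big],$$
where $U'$ is $U_\nu$ with its $i$th term omitted. For a leaf $\omega$ put
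$$\nabla_\omega\, g(x)=\frac N{2\sigma_L}\,\mathbb E\big[g(x+W_\omega+\sigma_Le_\omega)-g(x+W_\omega-\sigma_Le_\omega)\big].$$
Since $\|e_\omega\|_1=1/N$, the latter is an average of difference quotients of $g$.

**Lemma 6** *If $g:V\to\mathbb R$ is $1$-Lipschitz with respect to $\|\cdot\|_1$, then for all $x\in V$ and $i\in[m]$,*
$$\big|D^{\sigma_0}_{\emptyset,i}\,g(x)-\mathbb E_\omega\,u_\omega(i)\nabla_\omega\, g(x)\big|\le1/m .$$

**Proof:** By mollifying we may assume that $g$ is smooth. Let $\partial_{\nu,i}$ denote the derivative in the direction $e_{\nu,i}$. Then $D^\sigma_{\nu,i}g(x)=\mathbb E\,\partial_{\nu,i}g(x+\sigma U_\nu)$. By its definition, $D^\sigma_{\nu,i}g$ is $(1/\sigma)$-Lipschitz.

Let $\nu$ have depth $j-1$. The second summand of $Z_\nu$ has norm at most $m\beta\sigma_j\le m\sigma_{j-1}/\beta$. Therefore $D^{\sigma_{j-1}}_{\nu,(a,i)}g(x)$ is within $m/\beta$ of
$$\mathbb E\,\partial_{\nu,(a,i)}g(x+Z_\nu)=\sum_{v\in S_j}v_a\,\mathbb E\,\partial_{\nu v,i}g(x+Z_\nu),$$
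where the equality comes from (2).

As a function of $x$, each expectation on the right is an average of translates of $D^{\beta\sigma_j}_{\nu v,i}g$, and so is $1/(\beta\sigma_j)$-Lipschitz. Adding to $x$ an independent copy of $\sigma_jU_{\nu v}$ and averaging thus changes it by at most $m/\beta$, and turns it into $\mathbb E\,D^{\sigma_j}_{\nu v,i}g(x+Z_\nu)$. By (5), replacing $Z_\nu$ with $\zeta_\nu$ costs a further $2m/\beta$. Altogether,
$$\Big|D^{\sigma_{j-1}}_{\nu,(a,i)}g(x)-\sum_{v\in S_j}v_a\,\mathbb E\,D^{\sigma_j}_{\nu v,i}g(x+\zeta_\nu)\Big|\le\frac{4m|S_j|}\beta .$$

Apply this once at every internal node, starting from the root. The signs along the path to $\omega$ multiply to the corresponding coordinate of $u_\omega$, and $\mathbb E\,D^{\sigma_L}_{\omega,1}g(x+W_\omega)=\nabla_\omega g(x)/N$. The tree has at most $2N$ nodes, so the total error is at most $8mN/\beta\le1/m$. □

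Thus every chart expresses the same gradient in its own directions $\varepsilon u_\omega$. The next lemma turns this into a bound on the gradient. The bound is linear in the norms, which is what allows us to add it over an $\ell_1$-sum.

**Lemma 7** *Let $Y$ be a finite-dimensional normed space. Let $y_i$, $a(\varepsilon,\omega)$ and $z_i(\varepsilon)$ be vectors in $Y$ such that*
$$y_i=\mathbb E_\omega\,\varepsilon_iu_\omega(i)\,a(\varepsilon,\omega)+z_i(\varepsilon)\qquad\text{for all }i\in[m],\ \varepsilon\in\{\pm1\}^m .$$
*Put $c(\varepsilon)=\mathbb E_\omega\|a(\varepsilon,\omega)\|+\sum_i\|z_i(\varepsilon)\|$ and $c=\mathbb E_\varepsilon c(\varepsilon)$. Then, for $u$ uniform in $\{\pm1\}^m$,*
$$\mathbb E_u\Big\|\sum_iu_iy_i\Big\|\le6K(Y)\sqrt{\log N}\cdot c .$$

**Proof:** Let $q=\log 2N$ and $p=q/(q-1)$. Kahane's inequality, in the form due to Borell [2], says that the $L_q$ norm of a Rademacher sum in any normed space is at most $\sqrt{q-1}$ times its $L_2$ norm. Hence $\operatorname{Rad}$ has norm at most $\sqrt{q-1}\,K(Y^*)$ on $L_q(Y^*)$. By duality $K(Y^*)=K(Y)$, and $\operatorname{Rad}$ has norm at most $K(Y)\sqrt{\log N}$ on $L_p(Y)$.

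The set $\mathcal G=\{\varepsilon:c(\varepsilon)\le2c\}$ has probability at least $1/2$. Define
$$h(u)=\Pr[\mathcal G]^{-1}\,\mathbb E_\omega\,\mathbf 1_{\mathcal G}(uu_\omega)\,a(uu_\omega,\omega).$$
The substitution $\varepsilon=uu_\omega$ gives $\mathbb E_u\,u_ih(u)=y_i-\mathbb E[z_i\mid\mathcal G]$ and $\|h\|_{L_1}\le2c$.

For $\varepsilon\in\mathcal G$ every $a(\varepsilon,\omega)$ has norm at most $2Nc$, so $\|h\|_{L_\infty}\le4Nc$. It follows that $\|h\|_{L_p}\le2c\,(2N)^{1/q}=4c$. Finally,
$$\mathbb E_u\Big\|\sum_iu_iy_i\Big\|\le\|\operatorname{Rad}h\|_{L_p}+2c\le4cK(Y)\sqrt{\log N}+2c.\qquad\square$$

**Proof of Theorem 3:** We first work on $(X_0,\rho)$. Let the maps $f_l$ be as in the theorem. Passing to subspaces, we may assume that the $Y_l$ are finite-dimensional. The map $f=(f_l)_l$ is non-expanding for the norm $\|y\|=\sum_l\|y_l\|$. We want to bound its average distance in the smaller norm $\|y\|_*=\sum_l\|y_l\|/K(Y_l)$.

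Write $f(p)$ for the value of $f$ at the point $\iota(p)$ of chart $(1,\dots,1)$. We call these points *terminals* when $p\in\{0,\dots,B-1\}^m$. For $\theta\in[0,B]^m$ let
$$F(\theta)=\mathbb E\,f(\lfloor\theta+m^2t\rfloor),\qquad t\text{ uniform in }[-1,1]^m.$$
This function is continuous, and it is a polynomial on each unit lattice cube. Let $t^\pm$ be $t$ with its $i$th coordinate replaced by $\pm1$. In the interior of the cubes,
$$\partial_iF(\theta)=\frac1{2m^2}\,\mathbb E\big[f(\lfloor\theta+m^2t^+\rfloor)-f(\lfloor\theta+m^2t^-\rfloor)\big]. \tag{7}$$

Fix such a $\theta$ and let $p=\lfloor\theta\rfloor$. Put $a(\varepsilon,\omega)=\nabla_\omega f(\iota(\varepsilon p))$, computed in chart $\varepsilon$. This involves only points of $X_0$, and $\|a(\varepsilon,\omega)\|\le\lambda$ by (4). We claim that
$$\big\|\partial_iF(\theta)-\mathbb E_\omega\,\varepsilon_iu_\omega(i)\,a(\varepsilon,\omega)\big\|\le2\lambda/m. \tag{8}$$

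By composing with a norming functional, it suffices to prove (8) for a real-valued non-expanding $f$. Extend its restriction to chart $\varepsilon$ to a $\lambda$-Lipschitz function $g$ on $(V,\|\cdot\|_1)$. By Lemma 6, the expectation in (8) is within $\lambda/m$ of
$$\varepsilon_iD^{\sigma_0}_{\emptyset,i}\,g(\iota(\varepsilon p))=\frac1{2m^2}\,\mathbb E\big[g(\iota(\varepsilon(p+m^2t^+)))-g(\iota(\varepsilon(p+m^2t^-)))\big].$$
The integer point $p'=\lfloor\theta+m^2t^\pm\rfloor$ is within Euclidean distance $\sqrt m$ of $p+m^2t^\pm$. Also $|g(\iota(\varepsilon p'))-f(p')|\le\lambda$ by (4), because the two points involved have the same position. So the last display differs from (7) by at most $2\lambda\sqrt m/m^2\le\lambda/m$. This proves (8).

Now apply Lemma 7 in each $Y_l$ to the components of the vectors $\partial_iF(\theta)$ and $a(\varepsilon,\omega)$. By (8), the resulting quantities $c$ add up over $l$ to at most $3\lambda$. Hence
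$$\mathbb E_u\Big\|\sum_iu_i\,\partial_iF(\theta)\Big\|_*\le\lambda':=18\lambda\sqrt{\log N}=(\log m)^{O(1)}. \tag{9}$$

To integrate (9) we use a variant of the rotation argument of Maurey and Pisier [21]. Let $\phi,\phi'$ be independent and uniform in $[-B,B]^m$, and define a path by $\theta_i(s)=\operatorname{dist}(\phi_i+s\phi_i',\,2B\mathbb Z)$. Its endpoints $\theta(0)$ and $\theta(1)$ are independent and uniform in $[0,B]^m$. For each $s$, the point $\phi+s\phi'$ modulo $2B$ is uniform and independent of $\phi'$. Conditioned on this point, the coordinates of the velocity are independent, symmetric and bounded by $B$. By convexity and (9),
$$\mathbb E\|F(\theta(1))-F(\theta(0))\|_*\le\int_0^1\mathbb E\Big\|\frac d{ds}F(\theta(s))\Big\|_*ds\le B\lambda' .$$
By (4) we also have $\|F(\theta)-f(\lfloor\theta\rfloor)\|\le(m^2+1)\sqrt m+\lambda\le B$. So for independent uniform terminals $p,p'$,
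$$\mathbb E\|f(p)-f(p')\|_*\le B(\lambda'+2),\qquad\text{whereas}\qquad\mathbb E\,\rho(p,p')\ge\mathbb E|p-p'|-\lambda\ge B\sqrt m/4. \tag{10}$$

It remains to pass to the uniform measure on $n$ points. Let $m$ be the largest power of two with $2m\cdot2^{m(\log m)^{C_3}}\le n$, so that $\log n/(\log\log n)^{O(1)}\le m\le\log n$. Form $X$ by adding to $X_0$ a total of $n-|X_0|$ copies of terminals, spread as evenly as possible. Then increase all distances between distinct points by $\eta$, the smaller of $1$ and the least distance in $X_0$. The result is an $\ell_2^2$ metric with positive distances.

A non-expanding map on $X$ is $2$-Lipschitz for the old metric on $X_0$, and it sends each copy to within distance $1$ of its original. By (6), the uniform measure on $X$ projects to a measure on $X_0$ that dominates $1-1/m$ times the uniform measure on terminals. The diameter of $X_0$ is at most $3mB$. So (10) gives $\operatorname{avg}\|f(x)-f(y)\|_*=O(B\lambda')$ on $X$, while the average distance in $X$ is at least $B\sqrt m/5$. The ratio is $(\log m)^{O(1)}/\sqrt m$, which proves the theorem. □

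**Proof of Theorem 2:** Let $(X,\rho)$ be the space of Theorem 3, and let $\Gamma=\sqrt{\log n}/(\log\log n)^C$ with the constant given there. Consider all maps $f$ from $X$ into finite-dimensional normed spaces $Y$, scaled so that $\operatorname{avg}\|f(x)-f(y)\|=K(Y)\operatorname{avg}\rho$. To each of them associate the vector with coordinates $\|f(x)-f(y)\|/\rho(x,y)$, indexed by pairs of distinct points.

By Theorem 3, every convex combination of these vectors has a coordinate that is at least $\Gamma$. Separating their convex hull from the set of vectors with all coordinates below $\Gamma$, we get a probability vector $(\pi_{xy})$ whose inner product with each of them is at least $\Gamma$. Put $w_{xy}=\pi_{xy}/\rho(x,y)$. Then $\mathrm{SDP}(w)\le1/\operatorname{avg}\rho$, and every nonconstant $f:X\to Y$ satisfies
$$\frac{\sum_{\{x,y\}}w_{xy}\|f(x)-f(y)\|}{\operatorname{avg}\|f(x)-f(y)\|}\ \ge\ \frac\Gamma{K(Y)\operatorname{avg}\rho}. \tag{11}$$
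In particular the support of $w$ is connected, so $\mathrm{SDP}(w)>0$.

Finally we use an observation from the proof of Theorem 1. Let $v_x\in\mathbb R^d$ define a nonzero $\ell_2^2$ metric, and equip the span of the differences $v_x-v_y$ with the norm $\|h\|=\max_{z,z'}\langle h,v_z-v_{z'}\rangle$. The triangle inequalities say that the linear functional $\langle v_x-v_y,\cdot\rangle$ is largest at $v_x$ and smallest at $v_y$ among all the $v_z$. Hence $\|v_x-v_y\|=|v_x-v_y|^2$. Theorem 2 now follows from (11) and Pisier's bound $K(Y)=O(\log2d)$, after increasing $C$. □

**Remark 1** The space in Theorem 3 can be taken in the class $\mathrm{NEG}_{\mathrm{sym}}$ of [14], where the triangle inequalities also involve the negatives of the vectors. Replace $\rho$ by $t(1-e^{-\rho/t})$, with $t$ the diameter. This changes distances by a factor of at most $2$. The new metric is represented by vectors of equal length with positive inner products, and for such vectors the additional inequalities hold automatically.

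## 4 Discussion

We have shown that restricting the Goemans–Linial relaxation to dimension $\exp((\log n)^{o(1)})$ can cost essentially as much as restricting it to cuts. Theorem 3 is sharp up to powers of $\log\log n$ at both ends of its range. For $Y_l=\mathbb R$ this follows from [1]. At the other end, every $n$-point metric embeds isometrically into $\ell_\infty^n$, whose $K$-convexity constant is $O(\sqrt{\log n})$.

We have not determined the dimension needed for a constant factor. By Theorems 2 and 4 it lies between $\exp((\log n)^{1/2-o(1)})$ and a power of $n$ whose exponent tends to zero as the factor grows. Our example cannot raise the lower bound further. All coordinates of points of $X_0$ are multiples of $\sigma_L/\beta$, so its aspect ratio is $m^{O(q_L)}$. The projection described at the start of Section 2 then embeds it with constant distortion in dimension $\exp(\sqrt{\log n}\,(\log\log n)^{O(1)})$.

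Our argument uses only the norm that a low-dimensional solution induces. It would be interesting to know whether positive semidefiniteness can be used to force polynomial dimension.

## Appendix

### A Proof of Lemma 1

We use a truncated Riesz product, a classical way to produce bounded functions with a prescribed linear part. Truncation at degree about $\sqrt R$ is also the idea behind Bourgain's proof that Pisier's bound is sharp [3].

Let $J_a$ be the skew-symmetric operator $(t,y)\mapsto(-\langle\eta_a,y\rangle,\,t\eta_a)$ on $\mathbb R\oplus H$. Its norm is $|\eta_a|$. For $v\in\{\pm1\}^R$, expand the product
$$(I+v_1J_1)\cdots(I+v_RJ_R)$$
and keep the terms of degree at most $6\sqrt R$. Apply the result to $(1,0)$, and let $\pi_v(\eta)$ be the component in $H$. Then $\pi_v(0)=0$. The function $\pi_v(\eta)$ is multilinear in $v$ and the coefficient of $v_a$ is $\eta_a$. So $\mathbb E_v\,v_a\pi_v(\eta)=\eta_a$ when $v$ ranges over the whole cube.

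Let $|\eta|\le1$. By skew-symmetry $\|I\pm J_a\|^2=1+|\eta_a|^2$, so the full product has norm at most $\sqrt e$. Its part of degree $t$ has norm at most $(\sum_a|\eta_a|)^t/t!\le(e\sqrt R/t)^t$. Summing over $t>6\sqrt R$, we get $|\pi_v(\eta)|\le2$. Differentiating term by term shows similarly that $\pi_v$ is $\sqrt R\,e^{\sqrt R}$-Lipschitz on the unit ball.

We now replace the cube by a sample. Choose $s$ independent uniform sign vectors, and let $S$ consist of their products with the $R$ rows of a Hadamard matrix. Then $\mathbb E_{v\in S}\,v_av_b=0$ for $a\ne b$. We claim that for some $s=O(R^6)$ and some outcome, the errors
$$\operatorname{err}_a(\eta)=\eta_a-\mathbb E_{v\in S}\,v_a\pi_v(\eta)$$
have norm at most $1/R$ for every $H$, every $a$ and every $|\eta|\le1$.

The maps $\pi_v$ commute with linear isometric embeddings of $H$, and the $\eta_a$ span at most $R$ dimensions. So it suffices to treat $H=\mathbb R^R$. By the Lipschitz bound, it then suffices to get error $1/(2R)$ on a net of $\exp(O(R^3))$ points. At a fixed point of the net, each coordinate of $\mathbb E_{v\in S}\,v_a\pi_v(\eta)$ is an average of $s$ independent variables in $[-2,2]$ with the correct mean. By Hoeffding's inequality, it deviates by more than $R^{-3/2}/2$ with probability at most $2\exp(-s/(32R^3))$. A union bound proves the claim.

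The maps $\varphi_v=\pi_v+\sum_av_a\operatorname{err}_a$ have all the required properties. □

### B Solutions of polynomial dimension

Here we prove Theorem 4. We use the random partitions of [6, 9]; see [15, Lemma 3.1]. For every finite metric $\mu$ and every $\Delta>0$ there is a random partition into sets of diameter at most $\Delta$ that separates any $x$ and $y$ with probability
$$O\Big(\frac{\mu(x,y)}\Delta\Big(1+\log\frac{|\mathrm{Ball}(x,\Delta)|}{|\mathrm{Ball}(x,\Delta/8)|}\Big)\Big).$$

Let $\rho$ be an optimal solution with $\operatorname{avg}\rho=1$. Choose $x_0$ with $\mathbb E_x\rho(x,x_0)\le1$ and put $h(x)=\max(\rho(x,x_0)-2,0)$. This function is non-expanding and vanishes on at least half of the points.

If $\mathbb Eh\ge1/4$, then $\operatorname{avg}|h(x)-h(y)|\ge1/4$. The metric $|h(x)-h(y)|$ is a nonnegative combination of cuts, so $\mathrm{SDP}_1(w)\le4\,\mathrm{SDP}(w)$ and we are done.

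Otherwise, the inequality $\rho(x,y)\le\min(\rho(x,y),4)+h(x)+h(y)$ gives $\operatorname{avg}\min(\rho,4)\ge1/2$. Then $\mu=4(1-e^{-\rho/4})$ is an $\ell_2^2$ metric with $\mu\le\min(\rho,4)$ and $\operatorname{avg}\mu\ge1/4$.

Choose $j$ uniformly from $\{1,\dots,M\}$, put $\Delta=8^{-j}$, and take a random partition as above. Fix a representative in each part, and let $\bar x$ be the representative of the part containing $x$. The function
$$\mu'(x,y)=\mu(\bar x,\bar y)+\Delta\cdot\mathbf 1[\bar x\ne\bar y]$$
is an $\ell_2^2$ metric, and
$$\mu(x,y)-\Delta\le\mu'(x,y)\le\mu(x,y)+3\Delta\cdot\mathbf 1[\bar x\ne\bar y].$$
So $\operatorname{avg}\mu'\ge1/8$ always. The logarithms in the separation bound telescope over $j$, which gives $\mathbb E\,\mu'(x,y)\le O(1+\log n/M)\,\rho(x,y)$. Hence some outcome has objective value at most $O(1+\log n/M)\cdot\mathrm{SDP}(w)$.

All distances in $\mu'$ are at most $5$, and every triangle on distinct representatives has slack at least $\Delta$. By the Johnson–Lindenstrauss lemma, the vectors representing $\mu'$ can be mapped linearly to $O(64^M\log n)$ dimensions with relative error at most $\Delta/15$ in the squared distances. Each distance changes by at most $\Delta/3$, so the image is feasible. Since $d\ge\log^2n$ and $n$ is large, we may take $M=\Theta(\log d)$. □
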